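# Sharp Rates for Learning the Densities and Paths of Stochastic Differential Equations across Sampling Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a stochastic differential equation with unknown time-dependent drift and diffusion can be learned from $N$ trajectories sampled with step $1/M$. The coefficients range over a ball in the Sobolev class of Bonalli and Rudi, and the state dimension is at least three. For their error metric, the $L^2$ distance between density flows, we find the minimax rate up to constants whenever $M\ge(\log N)^7$. We also find the minimax rate for the mean-square distance between paths driven by the same noise. The two rates coincide under fine sampling and under very coarse sampling. In between, paths are polynomially harder to learn than densities, because the divergence-free part of the diffusion matrix is almost invisible.

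## 1. Introduction

Let $X^\theta$ solve
$$
dX_t=b(t,X_t)\,dt+\sqrt{a(t,X_t)}\,dW_t,\qquad t\in[0,1],\qquad X_0\sim p_0,
$$
in $\mathbb R^n$, and let $p_\theta(t,\cdot)$ be the density of $X^\theta_t$. The pair $\theta=(a,b)$ is unknown. We observe $N$ independent trajectories at the times $t_\ell\triangleq\ell/M$, $0\le\ell\le M$.

A learned model $\theta'$ can be assessed by its *density error* or by its *strong error*:
$$
\mathcal E(\theta,\theta')\triangleq\|p_\theta-p_{\theta'}\|_{L^2([0,1]\times\mathbb R^n)},\qquad
\mathcal S(\theta,\theta')\triangleq\Big(\mathbb E\sup_{t\le1}|X^\theta_t-X^{\theta'}_t|^2\Big)^{1/2}.
$$
In $\mathcal S$, the two solutions share $X_0$ and $W$. The first metric controls expected running costs. The second controls every Lipschitz functional of the path.

### 1.1. Related Work

Bonalli and Rudi [2] consider coefficients of Sobolev smoothness $s=2m+2+\lfloor n/2\rfloor$. With $M\asymp N^{2/(4m+n)}$, they bound $\mathcal E$ by $N^{-2m/(4m+n)}$, up to a logarithm. They discuss optimality by comparison with other models, without a lower bound. They also ask for rates in stronger $L^p$ norms, which we read as a question about pathwise error.

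Their analysis uses a union bound over observation times, so it does not distinguish trajectories from independent snapshots. We work with trajectories, as does the sequel [3]. Snapshots cannot control $\mathcal S$, since different equations can have the same densities.

Drift estimation from many paths is studied in [5, 7]. Optimal rates for multidimensional diffusion coefficients are obtained in [11, 21] under restrictions on the sampling step. For autonomous equations observed at a fixed step, the problem is ill-posed [9, 16], and [4] treats scalar volatility at both high and low frequency. Rates in both $M$ and $N$ are known for noisy snapshots [19] and for deterministic velocity fields [20]. None of these works determines the minimax rate of $\mathcal E$ or $\mathcal S$ in the present model.

We borrow several ideas. The gain of one derivative from drift to density appears in [6]. Pathwise stability in negative Sobolev norms is developed in [8], and our $L^2$ version uses the decomposition of Lyons and Zheng [13]. Kernel norms of moment residuals are used in [15]. Our last lower bound adapts Mandache's counting argument [14].

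### 1.2. Outline and Contributions

Define
$$
r_{\mathcal E}\triangleq N^{-\frac{s+1}{2s+n+1}}+(MN)^{-\frac{s}{2s+n+1}}+M^{-s},\qquad
r_{\mathcal S}\triangleq r_{\mathcal E}+(M^3N)^{-\frac{s}{2s+n+5}}.
$$

**A. Attaining both rates with one estimator.** We match the exact first two moments of the increments in reproducing kernel Hilbert space (RKHS) norms. A coercivity inequality then recovers the coefficients, even at scales finer than the distance travelled in one step.

**B. Showing that every term is necessary.** The first two terms come from oscillations of the drift and of a scalar diffusion. The term $M^{-s}$ comes from perturbations hidden between observation times. The extra term in $r_{\mathcal S}$ comes from divergence-free diffusion matrices.

**Meta-Theorem.** *For $n\ge3$ and $M\ge(\log N)^7$, the minimax risks are of order $r_{\mathcal E}$ and $r_{\mathcal S}$, with no logarithmic loss.*

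| Sampling regime | Density error | Strong error |
|---|---|---|
| $M\ge N^{1/s}$ | $N^{-\frac{s+1}{2s+n+1}}$ | same |
| $N^{\frac2{2s+n-1}}\le M\le N^{1/s}$ | $(MN)^{-\frac s{2s+n+1}}$ | same |
| $N^{\frac1{2s+n}}\le M\le N^{\frac2{2s+n-1}}$ | $(MN)^{-\frac s{2s+n+1}}$ | $(M^3N)^{-\frac s{2s+n+5}}$ |
| $N^{\frac1{2s+n+2}}\le M\le N^{\frac1{2s+n}}$ | $M^{-s}$ | $(M^3N)^{-\frac s{2s+n+5}}$ |
| $M\le N^{\frac1{2s+n+2}}$ | $M^{-s}$ | same |

The schedule of [2] lies in the first row. For $n=3$ and $m=1$, their $N^{-2/7}$ improves to $N^{-3/7}$, for paths as well as densities, and no further. The benchmark $(MN)^{-(2m+1)/(4m+n+2)}$ in their optimality remark is unattainable in every row once $2m+1>n(1+\lfloor n/2\rfloor)$.

### 1.3. Paper Organization

Section 2 fixes the setting. Sections 3 and 4 state the analytic tools, whose proofs are in Appendix A. Sections 5 and 6 prove the upper and lower bounds, and Section 7 lists what remains open.

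## 2. Notation and Preliminary Results

Fix $n\ge3$, an integer $s\ge3+(n+1)/2$, and $\alpha,R_*,L_*>0$. This covers every exponent $s$ in [2] with $m\ge1$. Let $B_R$ be the closed ball of radius $R$, and let $U\triangleq B_{R_*+1}$. We assume the following.

- **(A)** The pair $\theta$ belongs to the set $\Theta$ of pairs $(a,b)$ such that $a$ is symmetric, $a\succeq\alpha I$, and $(a-\alpha I,b)$ is supported in $[0,1]\times B_{R_*}$ with $H^s([0,1]\times\mathbb R^n)$ norm at most $L_*$.
- **(B)** The density $p_0$ is known, belongs to $C_b^3(\mathbb R^n)$, and is positive on $U$.

Assumption (B) replaces the condition $p_0\in H^{2m+1}$ of [2]. Gaussian densities satisfy both. Constants $c,C>0$ depend only on the fixed quantities above.

We write $\tau\triangleq1/M$. The operators $\nabla$ and $\Delta$ act in space, and $D$ acts in space and time. Set
$$
\mathcal L\triangleq\tfrac12a:\nabla^2+b\cdot\nabla,\qquad \mathcal D\triangleq\partial_t+\mathcal L,\qquad p\triangleq p_\theta.
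$$
Primes refer to a second pair $\theta'$, and $\delta\theta=(\delta a,\delta b)\triangleq\theta-\theta'$. We fix $\chi\in C_c^\infty(\operatorname{int}U)$ equal to $1$ on $B_{R_*}$.

We extend $(a-\alpha I,b)$ to $t\in\mathbb R$ by a fixed higher-order reflection and a cutoff, chosen so that $a\succeq\alpha I/2$. This extension is linear, acts only in time, and is bounded in every Sobolev norm used below.

The symbol $\|f\|$ denotes the $L^2$ norm in $(t,x)$, and $\|f(t)\|$ the $L^2$ norm in $x$. Let $\nu\triangleq\tau\sum_{\ell<M}\delta_{t_\ell}\otimes dx$, and define
$$
\|f\|_\nu\triangleq\|f\|_{L^2(\nu)},\qquad
\|f\|_{-1}^2\triangleq\int_0^1\|f(t)\|_{H^{-1}}^2dt,\qquad
\|f\|_{\nu,-1}^2\triangleq\tau\sum_{\ell<M}\|f(t_\ell)\|_{H^{-1}}^2.
$$

Multiplication by an element of $H^j$, $j>(n+1)/2$, is bounded on $H^k$ for $0\le k\le j$. We also use the standard inequalities
$$
\|f\|_{H^j}\le CK^j\big(\|f\|+K^{-s}\|f\|_{H^s}\big),\qquad 0\le j\le s,\quad K\ge1,\tag{2.1}
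$$
$$
\sup_t\|f(t)\|^2\le C\|f\|\|f\|_{H^1},\quad
\|f\|_\nu\le\|f\|+\tau\|\partial_tf\|,\quad
\Big|\int f\,d\nu-\int_0^1\!\!\int f\Big|\le\tau\|\partial_tf\|_{L^1}.\tag{2.2}
$$
Inequality (2.1) also holds for Hilbert-valued functions of $t$.

The coefficients are bounded in $C^{2,1/2}$, so the following classical facts hold uniformly on $\Theta$.

- **(P1)** Transition densities over a time $r\le1$ are bounded above and below by functions of the form $Cr^{-n/2}e^{-c|x-y|^2/r}$ [1]. Hence $p\ge c$ on $[0,1]\times U$. By Schauder estimates [12], $p,\partial_tp,\nabla p,\nabla^2p$ are bounded.
- **(P2)** The solution of $\mathcal Dv=-\varphi$, $v(1)=0$, satisfies $\|v\|+\|\partial_tv\|+\|\nabla^2v\|\le C\|\varphi\|$. The same holds for the forward equation with zero initial value. For $K$ above a constant $K_*\ge1$ and each fixed $t$, the map $K-\mathcal L:H^2\to L^2$ is invertible, with $K\|v\|_{L^2}+\|\nabla^2v\|_{L^2}\le C\|(K-\mathcal L)v\|_{L^2}$ [12].

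Extend $p$ from $[0,1]\times U$ to a Lipschitz function $\varrho$ on $\mathbb R^{1+n}$ with $c\le\varrho\le C$. The operator
$$
\Lambda\triangleq-(2\varrho)^{-1}\operatorname{div}(\varrho a\nabla\,\cdot\,)
$$
acts separately at each time, and is self-adjoint and non-negative on $L^2(\varrho)$.

## 3. Estimates for Stochastic Differential and Fokker–Planck Equations

Both errors depend on the drift only through a weak norm.

**Proposition 3.1.** *For $\theta,\theta'\in\Theta$, we have $\mathcal S(\theta,\theta')+\mathcal E(\theta,\theta')\le C(\|\delta a\|+\|\delta b\|_{-1})$.*

To describe one sampling step, let $e^{r\mathcal D}f(t,x)\triangleq\mathbb E[f(t+r,X_{t+r})\mid X_t=x]$, and set
$$
\mathcal A\triangleq M\int_0^\tau e^{r\mathcal D}dr,\qquad
\mathcal B\triangleq(1-\tau\mathcal D)\mathcal A=\mathcal A+1-e^{\tau\mathcal D},\qquad
\bar f(t)\triangleq M\int_t^{t+\tau}f(r)\,dr.
$$

**Lemma 3.2.** *For $0\le k\le s$ and $r\le1$,*
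$$
\|e^{r\mathcal D}f\|_{H^k}^2+\int_0^r\|\nabla e^{v\mathcal D}f\|_{H^k}^2dv\le C\|f\|_{H^k}^2,\tag{3.1}
$$
$$
\|\mathcal Af(t)-\bar f(t)\|_{H^{-1}}^2\le C\int_t^{t+\tau}\|f(v)\|^2dv.\tag{3.2}
$$
*If $f$ is supported in $\mathbb R\times U$, then*
$$
\int_0^1\!\!\int p\,f\,\mathcal Bf\ \ge\ \int_0^1\!\!\int p\,f^2-C\tau\|f\|\|f\|_{H^1}.\tag{3.3}
$$

The conditional moments of an increment are
$$
m^b_\theta(t,x)\triangleq M\,\mathbb E[X_{t+\tau}-x\mid X_t=x],\qquad
m^a_\theta(t,x)\triangleq M\,\mathbb E[(X_{t+\tau}-x)^{\otimes2}\mid X_t=x].
$$
Write $[w]_k\triangleq\|w\|_{H^k}+\sqrt\tau\|\nabla w\|_{H^k}+\tau\|\mathcal Dw\|_{H^k}$.

**Proposition 3.3.** *We have $\|m^b_\theta\|_{H^s}\le C$. Moreover, $m^b_\theta-m^b_{\theta'}=\mathcal A\delta b+w^b$ everywhere and $m^a_\theta-m^a_{\theta'}=\mathcal A\delta a+w^a$ on $\mathbb R\times B_{R_*}$, where, for $0\le k\le s-2$,*
$$
[w^b]_k\le C\tau\|\delta\theta\|_{H^k},\qquad
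[w^a]_k\le C\big(\tau\|\delta a\|_{H^k}+\sqrt\tau\|\delta b\|_{H^k}\big).
$$

## 4. Tools from RKHS Theory

Let $\omega=(\omega_0,\xi)$ be the frequency variable dual to $(t,x)$. For $K\ge1$, define
$$
\|\psi\|_K^2\triangleq\int(1+|\omega|^2/K^2)^{s-2}|\widehat\psi(\omega)|^2d\omega.
$$
The reproducing kernel is $K^{n+1}\Phi(K(z-z'))$, where $\Phi$ is a Matérn function and $0<\Phi(z)\le Ce^{-|z|/2}$. Rescaling the algebra property of $H^{s-2}$ gives
$$
\|\psi g\|_K\le CK^{(n+1)/2}\|\psi\|_K\|g\|_K.\tag{4.1}
$$

For the drift, we use $K_0\triangleq N^{1/(2s+n+1)}$ and
$$
\|\psi\|_{\mathcal G}^2\triangleq\int\big(\langle\xi\rangle^2+K_0^{-2s-2}\langle\xi\rangle^4\langle\omega\rangle^{2s}\big)|\widehat\psi(\omega)|^2d\omega,\qquad \langle\xi\rangle^2\triangleq1+|\xi|^2.
$$
Multiplication by $\chi$ is bounded for this norm, uniformly in $K_0$. The diagonal of its kernel is proportional to the integral of the inverse weight. Integrating first in $\omega_0$ bounds it by
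$$
CK_0^{1+1/s}\int_{|\xi|\le K_0}\langle\xi\rangle^{-2-1/s}d\xi+CK_0^{2s+2}\int_{|\xi|>K_0}|\xi|^{-2s-3}d\xi\le CK_0^{n-1}=CNK_0^{-2s-2},\tag{4.2}
$$
where we used $n\ge3$.

A star denotes the dual norm of a measure. We use Pinelis' inequality [17]: the mean of $N$ independent centred Hilbert-valued variables bounded by $\beta$ has norm above $u$ with probability at most $2e^{-Nu^2/(2\beta^2)}$.

Let $\mu_\theta\triangleq p_\theta\nu$. The next result passes from the observation times to all times. It does not require $p_\theta\in H^s$, which can fail near $t=0$.

**Proposition 4.1.** *For $K_*\le K\le cM$ and $\theta,\theta'\in\Theta$,*
$$
\mathcal E(\theta,\theta')\le C\big(\|\mu_\theta-\mu_{\theta'}\|_K^*+K^{-s}+K^{-1}\|\delta a\|+K^{-3/2}\|\delta b\|\big).
$$

## 5. Learning at the Optimal Rates

For trajectory $i$ and $\ell<M$, set
$$
Z_{\ell i}\triangleq(t_\ell,X^i_{t_\ell}),\qquad
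Y^b_{\ell i}\triangleq M(X^i_{t_{\ell+1}}-X^i_{t_\ell}),\qquad
Y^a_{\ell i}\triangleq M(X^i_{t_{\ell+1}}-X^i_{t_\ell})^{\otimes2}.
$$
Define the empirical measure and the residual measures by
$$
\widehat\mu\triangleq\frac1{MN}\sum_{\ell,i}\delta_{Z_{\ell i}},\qquad
R^\bullet(\theta')\triangleq\frac1{MN}\sum_{\ell,i}\big(Y^\bullet_{\ell i}-m^\bullet_{\theta'}(Z_{\ell i})\big)\delta_{Z_{\ell i}},\quad \bullet\in\{a,b\}.
$$
Let $K_1\triangleq c_*r_{\mathcal S}^{-1/s}$ and $K_2\triangleq c_*r_{\mathcal E}^{-1/s}$, where $c_*\le1$ is a small constant. Call the sampling *coarse* if $M\le N^{2/(2s+n-1)}$, or equivalently if $\sqrt M\le(MN)^{1/(2s+n+1)}$.

The estimator $\widehat\theta$ is a measurable minimizer over $\Theta$ of
$$
\Gamma(\theta')\triangleq
\frac{\|R^a(\theta')\|_{K_1}^*+\sqrt\tau\|R^b(\theta')\|_{K_1}^*}{\sqrt{K_1^{n+1}/(MN)}}
+K_0^{s+1}\|R^b(\theta')\|_{\mathcal G}^*
+\mathbf 1_{\rm coarse}\frac{\|\widehat\mu-\mu_{\theta'}\|_{K_2}^*}{r_{\mathcal E}}.
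$$
A minimizer exists because $\Theta$ is compact in $H^{s-2}$ and $\Gamma$ is continuous there, by Propositions 3.1 and 3.3.

**Theorem 5.1.** *For all $M,N\ge1$ and $\theta\in\Theta$,*
$$
\mathbb E_\theta\,\mathcal S(\theta,\widehat\theta)\le Cr_{\mathcal S},\qquad
\mathbb E_\theta\,\mathcal E(\theta,\widehat\theta)\le Cr_{\mathcal E}.
$$

*Proof.* Both losses are bounded. If $K_1<K_*$, then $M$ or $N$ is bounded and the claim is trivial. Otherwise, write $K=K_1$, $\theta'=\widehat\theta$ and $\Gamma=\Gamma(\theta)\ge\Gamma(\theta')$. By definition,
$$
\tau K\le c_*,\qquad K^{2s+n+1}\le MN,\qquad K^{2s+n+5}\le M^3N,\qquad K^s\le K_0^{s+1}.\tag{5.1}
$$
Constants that multiply $c_*$ below do not depend on it.

**1) The random terms.** At the true parameter, the residuals are martingale differences in $\ell$. Their second moments are at most $C$ for $Y^a$ and $CM$ for $Y^b$. By orthogonality and the kernel bounds of Section 4, the first two terms of $\Gamma$ have bounded expectation.

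By (P1), two points of a trajectory that are $j\ge1$ steps apart have expected kernel value at most $CK_2(j\tau)^{-n/2}$ at resolution $K_2$. This is summable in $j$, since $n\ge3$. Under coarse sampling, it follows that
$$
\mathbb E\big(\|\widehat\mu-\mu_\theta\|_{K_2}^*\big)^2\le C\,\frac{K_2^{n+1}+K_2M^{n/2}}{MN}\le Cr_{\mathcal E}^2.
$$
Thus $\mathbb E\Gamma\le C$. Next, define
$$
\widetilde\Gamma\triangleq K_0^{s+1}\sup\Big\{\int\psi g\,d(\widehat\mu-\mu_\theta):\ \|\psi\|_{\mathcal G}\le1,\ \|g\|_{H^s}\le1\Big\}.
$$
By (4.2), each trajectory contributes a bilinear form with squared Hilbert–Schmidt norm at most $CK_0^{n-1}$. Independence gives $\mathbb E\widetilde\Gamma\le C$.

Finally, consider the event
$$
(1+\tau K^2)K^{(n+1)/2}\|\widehat\mu-\mu_\theta\|_K^*\le c_*.\tag{5.2}
$$
By Pinelis' inequality, it fails with probability at most $2\exp\big(-cNK^{-2n-2}(1+\tau K^2)^{-2}\big)$. This is at most $2e^{-cN^\eta}$ for some $\eta>0$:

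- If $\tau K^2\le1$, use $K^s\le K_0^{s+1}$ and $2(n+1)(s+1)<s(2s+n+1)$.
- If $\tau K^2>1$, then $K^{2s+n-1}\le N$ and $1+\tau K^2\le2K$, and we use $2n+4<2s+n-1$.

We may therefore work on the event (5.2).

**2) The coefficients in $L^2$.** Put $\Xi\triangleq\|\delta a\|+\sqrt\tau\|\delta b\|+K^{-s}$. Let $(f,g)$ be either of the pairs
$$
(f^a,g^a)\triangleq(\delta a,\ \mathcal A\delta a+w^a),\qquad
(f^b,g^b)\triangleq\sqrt\tau\,(\delta b,\ \mathcal A\delta b+w^b).
$$
Set $G\triangleq(1-\tau\mathcal D)g$ and $\psi\triangleq f-\tau\mathcal Lf$. By (2.1), (3.1) and Proposition 3.3,
$$
\|f\|_K+\|g\|_K+\|G\|_K\le C\Xi,\qquad \|\psi\|_K\le C(1+\tau K^2)\Xi.
$$

We first bound $\int\psi\cdot g\,d\mu_\theta$ from above. We have $R^\bullet(\theta')-R^\bullet(\theta)=(m^\bullet_\theta-m^\bullet_{\theta'})\widehat\mu$, and $\psi$ is supported in $\mathbb R\times B_{R_*}$. Hence, by (5.1),
$$
\Big|\int\psi\cdot g\,d\widehat\mu\Big|\le C\Gamma(1+\tau K^2)\sqrt{\frac{K^{n+1}}{MN}}\,\Xi\le C\Gamma K^{-s}\Xi.
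$$
By (4.1) and (5.2), replacing $\widehat\mu$ with $\mu_\theta$ costs at most $Cc_*\Xi^2$.

For the bound from below, note that $\mathcal L^*(pf)=p\mathcal Lf+O(|f|+|\nabla f|)$ and $g-\tau\mathcal Lg=G+\tau\partial_tg$. Integrating by parts at each $t_\ell$, and then using (2.2) and $\tau K\le c_*$, gives
$$
\int\psi\cdot g\,d\mu_\theta=\int p\,f\cdot G\,d\nu+O(c_*\Xi^2)=\int_0^1\!\!\int p\,f\cdot G+O(c_*\Xi^2).
$$
Proposition 3.3 yields $\|G^b-\mathcal Bf^b\|\le C\tau\Xi$ and $\|G^a-\mathcal Bf^a\|\le C(\tau\Xi+\|f^b\|)$. Applying (3.3), we obtain
$$
\|f^b\|^2\le C\Gamma K^{-s}\Xi+Cc_*\Xi^2,\qquad
\|f^a\|^2\le C\Gamma K^{-s}\Xi+Cc_*\Xi^2+C\|f^a\|\|f^b\|.
$$
For small $c_*$, Young's inequality gives
$$
\Xi\le C(1+\Gamma)K^{-s}.\tag{5.3}
$$

**3) The drift in $H^{-1}$.** Now let $g\triangleq m^b_\theta-m^b_{\theta'}$ and $y\triangleq\|\chi g\|_{\nu,-1}$. By (3.2), (2.2) and Proposition 3.3, the function $\chi g-\overline{\delta b}$ has norm at most $C\Xi$ both in $L^2(\mathbb R;H^{-1})$ and for $\|\cdot\|_{\nu,-1}$. Poincaré's inequality on each step and (2.1) in time give
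$$
\|\delta b\|_{-1}\le\|\overline{\delta b}\|_{\nu,-1}+\tau\|\partial_t\delta b\|_{-1}\le y+C\Xi+Cc_*\|\delta b\|_{-1}.
$$
Consequently,
$$
\|\delta b\|_{-1}+\|\chi g\|_{L^2(\mathbb R;H^{-1})}\le C(y+\Xi).
$$

Take $u\triangleq(\lambda-\Delta)^{-1}(\chi g)$ and $\psi\triangleq\chi u$, where $\lambda$ is a large constant. Since $\varrho$ is Lipschitz and bounded below,
$$
\int\psi\cdot g\,d\mu_\theta=\int\varrho\,u\cdot(\lambda-\Delta)u\,d\nu\ge cy^2.
$$
Since $\|g\|_{H^s}\le C$, we have $\|\psi\|_{\mathcal G}\le C(y+\Xi+K_0^{-s-1})$. The definitions of $\Gamma$ and $\widetilde\Gamma$ then give
$$
y^2\le C(\Gamma+\widetilde\Gamma)K_0^{-s-1}\big(y+\Xi+K_0^{-s-1}\big).
$$
With (5.3), this implies $\|\delta a\|+\|\delta b\|_{-1}\le C(1+\Gamma+\widetilde\Gamma)r_{\mathcal S}$. Proposition 3.1 proves the first claim. It also proves the second when the sampling is not coarse, because then $r_{\mathcal S}\le2r_{\mathcal E}$.

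**4) Densities under coarse sampling.** Here $c\sqrt M\le K_2\le c_*M$ and $K_2^{2s+n+1}\le MN$. Therefore
$$
(M^3N)^{-\frac s{2s+n+5}}\le K_2^{-s}(K_2^2/M)^{\frac{2s}{2s+n+5}},
$$
which gives $r_{\mathcal S}\le C(K_2^2/M)r_{\mathcal E}$. By (5.3),
$$
K_2^{-1}\|\delta a\|+K_2^{-3/2}\|\delta b\|\le(M/K_2^2)\,\Xi\le C(1+\Gamma)r_{\mathcal E}.
$$
Also, $\|\mu_\theta-\mu_{\theta'}\|_{K_2}^*\le2\Gamma r_{\mathcal E}$. Proposition 4.1 completes the proof. ∎

## 6. Optimality of the Learning Rates

**Theorem 6.1.** *If $M\ge(\log N)^7$, every estimator $\widetilde\theta$ satisfies*
$$
\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathcal E(\theta,\widetilde\theta)\ge c\,r_{\mathcal E},\qquad
\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathcal S(\theta,\widetilde\theta)\ge c\,r_{\mathcal S}.
$$

The estimator enters the proof only through the triangle inequality. The bounds therefore also apply to estimated densities or path simulators that do not come from an equation.

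### 6.1. Separating the alternatives

An *$h$-pattern* is a signed sum of $\asymp h^{-n-1}$ rescaled copies of a fixed non-zero function in $C_c^\infty((0,1)^{n+1})$. The copies occupy disjoint boxes of side $h$ in $(0,1)\times B_{R_*/4}$.

An $h$-pattern $w$ satisfies $|D^jw|\le Ch^{-j}$. It also satisfies $\|Pw\|\ge ch^{-j}$ for each fixed non-zero homogeneous constant-coefficient operator $P$ of order $j$.

**Lemma 6.2.** *Let $\theta,\theta'\in\Theta$, let $w$ be an $h$-pattern, and let $0<A\le h$ with $h$ small.*

1. *If $b=b'=0$, then $\mathcal S\ge c\|\delta a\|$. If also $\delta a=AwI$, then $\mathcal E\ge cA$.*
2. *If $a=a'=\alpha I$, $|b|\le CA$, and $\delta b=g\,e_1$ with $g=Ah^2(\partial_t+\frac\alpha2\Delta)w$, then $\min(\mathcal S,\mathcal E)\ge cAh$.*

*Proof.* For $\varphi\in C_c^\infty((0,1)\times\mathbb R^n)$, we have $\langle\mathcal D\varphi,p\rangle=0=\langle\mathcal D'\varphi,p'\rangle$. Hence
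$$
|\langle(\mathcal L-\mathcal L')\varphi,p\rangle|\le\|\mathcal D'\varphi\|\,\mathcal E.\tag{6.1}
$$

In case 1, Itô's isometry gives $\mathbb E\int_0^1|\sqrt a(t,X_t)-\sqrt{a'}(t,X'_t)|^2dt\le\mathcal S^2$. Since $\sqrt{a'}$ is Lipschitz, (P1) yields $\|\delta a\|\le C\mathcal S$. For $\varphi=w$, integration by parts bounds the left side of (6.1) below by $cAh^{-2}-CAh^{-1}$, whereas $\|\mathcal D'w\|\le Ch^{-2}$.

In case 2, Itô's formula for $u\triangleq Ah^2w$ gives
$$
\int_0^1g(t,X_t)\,dt=-\int_0^1b\cdot\nabla u\,dt-\sqrt\alpha\int_0^1\nabla u\cdot dW_t.
$$
The right side has $L^2$ norm at least $cAh-CA^2h$. The left side is the first coordinate of $X_1-X_1'-\int_0^1(b'(t,X_t)-b'(t,X_t'))\,dt$, so its $L^2$ norm is at most $C\mathcal S$.

For $\mathcal E$, take $\varphi=\partial_1g$. Then $\|\varphi\|\ge\frac\alpha2\|\Delta\partial_1u\|\ge cA/h$, because $\partial_t\partial_1u$ and $\Delta\partial_1u$ are orthogonal. The left side of (6.1) is at least $cA^2h^{-2}-CA^2h^{-1}$, whereas $\|\mathcal D'\varphi\|\le CAh^{-3}$. ∎

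### 6.2. The information in one transition

Let $\gamma_t$ be the density of $\mathcal N(0,tI)$.

**Lemma 6.3.** *Let $e$ be a smooth symmetric matrix field on $[0,1]\times\mathbb R^n$ with bounded derivatives, and suppose $\eta\triangleq\|e\|_\infty+\|\operatorname{div}e\|_\infty$ is small. Let $\rho$ be the density at time $1$ of the driftless diffusion with matrix $I+e$ started at $0$. With $e^t\triangleq\gamma_{t(1-t)}*e(t,\cdot)$,*
$$
\mathrm{KL}(\rho\,|\,\gamma_1)^{1/2}\le C\int_0^1\big(\|e^t\|_\infty+\|\operatorname{div}e^t\|_\infty+\|\operatorname{div}\operatorname{div}e^t\|_\infty\big)dt+C\eta^2.
$$

*Proof.* Define
$$
\|J\|_{\mathcal X}^2\triangleq\int_0^1\sqrt t\int\frac{|J|^2}{\gamma_t}\,dx\,dt,\qquad
VJ(t)\triangleq\int_0^t\gamma_{t-r}*\operatorname{div}J(r)\,dr.
$$
For $J\in C_c^\infty((0,1]\times\mathbb R^n)$, write $VJ=w\gamma$. Then $\int w\gamma_t=0$, and integration by parts gives
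$$
\frac d{dt}\int w^2\gamma=-\int|\nabla w|^2\gamma-2\int\nabla w\cdot J,\qquad
\int\frac{|\nabla(w\gamma)|^2}{\gamma}=\int|\nabla w|^2\gamma+\frac nt\int w^2\gamma.
$$
The Gaussian Poincaré inequality $\int w^2\gamma_t\le t\int|\nabla w|^2\gamma_t$ implies
$$
\frac d{dt}\Big(\sqrt t\int w^2\gamma\Big)+\frac{\sqrt t}4\int|\nabla w|^2\gamma\le4\sqrt t\int\frac{|J|^2}\gamma.
$$
By density, for every $J\in\mathcal X$,
$$
\|VJ(1)\|_{L^2(1/\gamma_1)}+\|VJ\|_{\mathcal X}+\|\nabla VJ\|_{\mathcal X}\le C\|J\|_{\mathcal X}.
$$

Let $\mathcal Jf\triangleq\frac12(e\nabla f+f\operatorname{div}e)$. Since $\gamma,\nabla\gamma\in\mathcal X$, the series $\sum_{k\ge0}(V\mathcal J)^k\gamma$ converges for small $\eta$. Its sum solves the Fokker–Planck equation weakly with initial value $\delta_0$, and its flux is integrable because $\mathcal X\subset L^1$. Testing against smooth bounded solutions of the backward equation identifies its value at time $1$ with $\rho$.

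The terms with $k\ge2$ contribute at most $C\eta^2$ in $L^2(1/\gamma_1)$. The identity $\gamma_t(z)\gamma_{1-t}(y-z)=\gamma_1(y)\gamma_{t(1-t)}(z-ty)$ shows that the term $k=1$ equals
$$
\frac12\sum_{i,j}\partial_{y_i}\partial_{y_j}\Big(\gamma_1(y)\int_0^1e^t_{ij}(ty)\,dt\Big).
$$
Expand the derivatives and use $\mathrm{KL}(\rho\,|\,\gamma_1)\le\|\rho-\gamma_1\|_{L^2(1/\gamma_1)}^2$. ∎

### 6.3. Proof of Theorem 6.1

We use two standard facts [18].

- *Varshamov–Gilbert.* For $Q\ge8$, there is a set $\mathcal V\subset\{0,1\}^Q$ with $|\mathcal V|\ge2^{Q/8}$ and pairwise Hamming distances at least $Q/8$.
- *Fano.* If $|\mathcal V|\ge16$ and $\mathrm{KL}(P_v|P_*)\le\frac14\log|\mathcal V|$ for all $v$ and some law $P_*$, then every test has maximal error probability at least $1/2$.

Place copies $\beta_1,\dots,\beta_Q$ of a non-negative bump in $Q\asymp h^{-n-1}$ boxes as above, and let $\beta_v\triangleq\sum_jv_j\beta_j$. For distinct $v,v'\in\mathcal V$, the difference $\beta_v-\beta_{v'}$ is an $h$-pattern. Set $A\triangleq c_0h^s$. A small $c_0$ puts all the alternatives below in $\Theta$. We write $h_0$ for another small constant.

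**1) Oscillating drifts.** Take $a=\alpha I$ and $b_v=Ah^2(\partial_t+\frac\alpha2\Delta)\beta_v\,e_1$. By Girsanov's theorem, the divergence from the driftless law is at most $CNA^2$, even for complete paths. Fano's inequality applies with $h=h_0N^{-1/(2s+n+1)}$.

Lemma 6.2 then bounds both risks below by $cN^{-(s+1)/(2s+n+1)}$. If $M$ is bounded, so is $N$, and the theorem follows. We now assume that $M$ is large.

**2) Oscillating diffusions.** Fix a smooth scalar matrix field $a_0(x)\succeq\alpha I$ that equals $\alpha I$ outside $B_{R_*}$ and $\alpha_1I$ on $B_{R_*/2}$. Choose it with $\alpha_1>\alpha$ and $\|a_0-\alpha I\|_{H^s}\le L_*/2$. Take $b=0$ and $a_v=a_0+E_v$, where
$$
\text{(i)}\quad E_v=Ah^4(\Delta^2\beta_v)I,\qquad\text{or}\qquad
\text{(ii)}\quad E_v=Ah^6(I\Delta-\nabla^2)\Delta^2\beta_v.
$$
In case (ii), $\operatorname{div}E_v=0$.

We modify the observed Markov chain slightly. From $|x|\le3R_*/8$, use the transition kernel of $\alpha_1I+E_v$. From other points, use that of $a_0$. A true transition and a modified one can be coupled to agree unless the process moves a distance $R_*/8$ in one step. The laws of the data therefore change by at most $CMNe^{-cM}\le1/8$ in total variation.

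Rescale a step of the first kind to unit time and background matrix $I$. The perturbation now has spatial scale of order $\varepsilon\triangleq h\sqrt M\ge h$. Moving $\Delta^2$ onto the Gaussian gives
$$
\|\nabla^je^t\|_\infty\le CA\varepsilon^{-j}\min\Big(1,\frac{\varepsilon^4}{t^2(1-t)^2}\Big),\qquad
\int_0^1\|\nabla^je^t\|_\infty dt\le CA\varepsilon^{-j}\min(1,\varepsilon^2),
$$
for $j\le2$. Lemma 6.3 bounds the divergence of one step as follows.

- In case (i), $\eta^2\le CA^2h^{-2}\le CA$, so the divergence is at most $CA^2$.
- In case (ii), only $j=0$ contributes and $\eta^2\le CA^2\le CA\varepsilon^2$, so the divergence is at most $CA^2h^4M^2$.

By the chain rule, the divergence from the modified chain with $E=0$ is at most $MN$ times these bounds. Fano's inequality applies with
$$
h=h_0(MN)^{-\frac1{2s+n+1}}\ \text{ in case (i)},\qquad
h=h_0(M^3N)^{-\frac1{2s+n+5}}\ \text{ in case (ii)}.
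$$
In the true experiment, the testing error is then at least $3/8$. By Lemma 6.2, case (i) bounds both risks below by $c(MN)^{-s/(2s+n+1)}$. Case (ii) bounds the strong risk below by $c(M^3N)^{-s/(2s+n+5)}$.

**3) Perturbations hidden between observations.** Now take $h=\tau/3$, and place $Q\asymp M^n$ boxes in the middle third of the first step. Choose $\mathcal V\subset\{0,1\}^Q$ as before, and repeat each $\beta_v$ periodically over all $M$ steps. Differences are again $h$-patterns. Let $a_v=(\alpha+A\beta_v)I$ and $b=0$.

With lengths measured in units of $\sqrt\tau$, every step has transition density
$$
k_v(x,y)=\iint\gamma_{\alpha/3}(x-x')\,P_v(x',dy')\,\gamma_{\alpha/3}(y-y')\,dx'
$$
for a Markov kernel $P_v$. Thus $k_v$ is entire on $\mathbb C^{2n}$. It is bounded by $C$, uniformly in $v$, wherever all imaginary parts have modulus at most $1$.

Let $\kappa\triangleq\lceil M^{1/6}\rceil$. On a real cube of side $1$, expand $k_v$ about the centre to degree $\kappa$ in each variable. Round the coefficients to multiples of $2^{-\kappa}$. By Cauchy's estimates, this describes $k_v$ on the cube to accuracy $C2^{-\kappa}$ using $C\kappa^{2n+1}$ bits.

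The region $\{|x|\le(R_*+1)\sqrt M,\ |x-y|\le\sqrt\kappa\}$ is covered by $C(M\kappa)^{n/2}$ such cubes. The total number of bits is
$$
CM^{n/2}\kappa^{5n/2+1}=o(M^n),
$$
because $n\ge3$. Since $\log|\mathcal V|\ge cM^n$, two distinct words $v,v'$ have the same description.

Both kernels give mass at most $Ce^{-c\kappa}$ to $|x-y|>\sqrt\kappa$. From $|x|>(R_*+1)\sqrt M$, the perturbation is reached with probability at most $Ce^{-cM}$. Hence
$$
\sup_x\|k_v(x,\cdot)-k_{v'}(x,\cdot)\|_{L^1}\le Ce^{-c\kappa}.
$$
Since $N\le e^{M^{1/7}}$, the two laws of the data differ by at most $CMNe^{-c\kappa}\le1/2$ in total variation. Any test between them has maximal error probability at least $1/4$. Lemma 6.2 separates them by $cM^{-s}$ in both metrics, which gives the remaining term. ∎

## 7. Conclusion and Perspectives

Theorems 5.1 and 6.1 give the exact order of both risks for $n\ge3$ and $M\ge(\log N)^7$.

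The restriction on the dimension cannot simply be dropped. Step 1 of the lower bound also works with boxes of duration $h^2$ and amplitude $c_0h^{2s}$. It then gives $N^{-(2s+1)/(4s+n+2)}$, which exceeds the first term of $r_{\mathcal E}$ when $n\le2$. We do not determine the rates in those dimensions, or for $M<(\log N)^7$.

Our estimator uses the parameters of $\Theta$ and solves a non-convex problem. It remains open whether a convex program, such as that of [2], can attain all the rates in the table.

## Appendix A. Proofs of Sections 3 and 4

### A.1. Proof of Proposition 3.1

Let $v$ solve $\mathcal D'v=-\varphi$, $v(1)=0$, for a smooth compactly supported $\varphi$. Itô's formula along $X$ and $X'$ gives
$$
\langle\varphi,p-p'\rangle=\langle(\mathcal L-\mathcal L')v,p\rangle.
$$
By (P1) and (P2), this is at most $C(\|\delta a\|+\|\delta b\|_{-1})\|\varphi\|$, which bounds $\mathcal E$.

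For $\mathcal S$, define $\mathcal O(f)^2\triangleq\mathbb E\sup_{t\le1}|\int_0^tf(r,X_r)dr|^2$. By (P1), $\mathcal O(f)\le C\|f\|$.

The time-reversal theorem [10] applies to Lipschitz coefficients when $p$ and $\nabla p$ are locally square-integrable. It states that $X_{1-t}$ is a diffusion with generator
$$
\overleftarrow{\mathcal L}=\tfrac12a:\nabla^2+\big(p^{-1}\operatorname{div}(pa)-b\big)\cdot\nabla,
$$
evaluated at time $1-t$. On $U$, we have $\mathcal L+\overleftarrow{\mathcal L}=-2\Lambda$.

For a smooth $u$ with spatial support inside $U$, add the forward and backward Itô formulas. This gives
$$
2\int_0^t\Lambda u(r,X_r)\,dr=\mathcal M_t+\overleftarrow{\mathcal M}_1-\overleftarrow{\mathcal M}_{1-t},
$$
where both martingales have second moment at most $C\|\nabla u\|^2$. Doob's inequality yields $\mathcal O(\Lambda u)\le C\|\nabla u\|$. By density, this extends to $u\in L^2(0,1;H^2)$ with the same support.

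Let $z\triangleq(1+\Lambda)^{-1}\delta b$, so that $\|z\|+\|\nabla z\|\le C\|\delta b\|_{-1}$. Since
$$
\delta b=\Lambda(\chi z)+\chi z-[\Lambda,\chi]z,
$$
we obtain $\mathcal O(\delta b)\le C\|\delta b\|_{-1}$.

Finally, $X_t-X_t'$ equals $\int_0^t\delta b(r,X_r)dr+\int_0^t(\sqrt a-\sqrt{a'})(r,X_r)dW_r$ plus integrals whose integrands are bounded by $C|X_r-X_r'|$. The inequalities of Doob and Grönwall conclude the proof. ∎

### A.2. Proof of Lemma 3.2

The function $u=e^{r\mathcal D}f$ solves $\partial_ru=\mathcal Du$ on $\mathbb R^{1+n}$. For any $z$, ellipticity gives $\langle\mathcal Dz,z\rangle\le-c\|\nabla z\|^2+C\|z\|^2$. Since $Da,Db\in H^{s-1}$, the multiplier property gives $\|[D^\beta,\mathcal L]u\|\le C\|\nabla u\|_{H^k}$ for $|\beta|\le k\le s$. Therefore
$$
\frac d{dr}\|u\|_{H^k}^2+c\|\nabla u\|_{H^k}^2\le C\|u\|_{H^k}^2.
$$
This proves (3.1), first for smooth data and coefficients and then by approximation.

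Let $P_{t,r}$ be the transition operator. We have $P_{t,r}w-w=\int_t^r\mathcal LP_{v,r}w\,dv$ and $\|\mathcal Lz\|_{H^{-1}}\le C\|\nabla z\|_{L^2}$. The energy estimate for the backward equation then gives $\|P_{t,r}w-w\|_{H^{-1}}\le C\sqrt{r-t}\,\|w\|_{L^2}$. Averaging over $r$ with $w=f(r)$ proves (3.2).

The operator $\mathcal D+\Lambda$ is of first order in $(t,x)$, with bounded coefficients. Duhamel's formula and (3.1) give
$$
\|e^{r\mathcal D}f-e^{-r\Lambda}f\|\le Cr\|f\|_{H^1}.
$$
Thus $\mathcal Bf$ differs from $\phi(\tau\Lambda)f$ by at most $C\tau\|f\|_{H^1}$, where
$$
\phi(z)=\frac{1-e^{-z}}z+1-e^{-z}\ge1,\qquad z\ge0.
$$
The spectral theorem at each $t\in[0,1]$ proves (3.3). ∎

### A.3. Proof of Proposition 3.3

Itô's formula gives
$$
m^b_\theta=\mathcal Ab,\qquad
(m^a_\theta)_{ij}=\mathcal Aa_{ij}+[\mathcal A,x_i]b_j+[\mathcal A,x_j]b_i.
$$
The bound on $m^b_\theta$ follows from (3.1).

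For $\sigma\le\tau$, inequality (3.1) and the identity $\mathcal D\int_0^\sigma e^{r\mathcal D}dr=e^{\sigma\mathcal D}-1$ give $[\int_0^\sigma e^{r\mathcal D}z\,dr]_k\le C\tau\|z\|_{H^k}$. By Fubini's theorem,
$$
\Big[M\int_0^\tau\!\!\int_0^re^{(r-v)\mathcal D}z(v)\,dv\,dr\Big]_k\le C\int_0^\tau\|z(v)\|_{H^k}dv.
$$
By Duhamel's formula, this double integral equals $(\mathcal A-\mathcal A')f$ when $z(v)=(\mathcal L-\mathcal L')e^{v\mathcal D'}f$. It equals $[\mathcal A,x_i]f$ when $z(v)=((a\nabla)_i+b_i)e^{v\mathcal D}f$. Since $H^{s-2}$ multiplies $H^k$, inequality (3.1) yields
$$
[(\mathcal A-\mathcal A')f]_k\le C\tau\|\delta\theta\|_{H^k}\|f\|_{H^s},\qquad
\big[[\mathcal A,x_i]f\big]_k\le C\sqrt\tau\|f\|_{H^k}.
$$

Now $w^b=(\mathcal A-\mathcal A')b'$, and we may take
$$
\begin{aligned}
w^a_{ij}={}&[\mathcal A,x_i]\delta b_j+[\mathcal A,x_j]\delta b_i+(\mathcal A-\mathcal A')\big((a'-\alpha I)_{ij}+x_ib'_j+x_jb'_i\big)\\
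&-\chi x_i\,w^b_j-\chi x_j\,w^b_i.
\end{aligned}
$$
Multiplication by $\chi x_i$ is bounded for $[\cdot]_k$, so both estimates follow. ∎

### A.4. Proof of Proposition 4.1

We work on $[0,1]\times\mathbb R^n$. Let
$$
q\triangleq p-p',\qquad f\triangleq(\delta a,K^{-1/2}\delta b),\qquad
\epsilon\triangleq K^{-s}+K^{-1}\|f\|,\qquad \Xi\triangleq\|q\|+\epsilon.
$$
Then $q(0)=0$ and $\partial_tq-\mathcal L'^*q=F\triangleq(\mathcal L-\mathcal L')^*p\in L^2$. By (P2), $q,\partial_tq,\nabla^2q\in L^2$.

**1) The source has effective frequency at most $K$.** We have $G_0\triangleq(K-\Delta)^{-1}F=T(\varrho f)$, where $T$ is a spatial Fourier multiplier with uniformly bounded symbol.

Let $\varrho_K$ be a mollification of $\varrho$ at scale $1/K$. Then $|\varrho-\varrho_K|\le C/K$ and $|D^j\varrho_K|\le CK^{j-1}$ for $j\ge1$. We have $\|f\|_{H^s}\le C$, and (2.1) gives $\|f\|_{H^j}\le CK^{j+1}\epsilon$. By Leibniz's rule,
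$$
\|\varrho_Kf\|_{H^s}\le CK^s\epsilon,\qquad
\|(\varrho-\varrho_K)f\|_{H^j}\le CK^j\epsilon\quad(j=0,1).
$$
Applying (2.1) to $T(\varrho_Kf)$, and then (2.2), we obtain
$$
\|G_0\|_{H^1}\le CK(\|G_0\|+\epsilon),\qquad
\sup_t\|G_0(t)\|^2\le CK(\|G_0\|+\epsilon)^2.
$$

**2) The solution controls the source.** The equation gives $G_0=\partial_ty+z$, where $y=(K-\Delta)^{-1}q$ and $K\|y\|+\|z\|\le C\|q\|$. Let $\zeta\triangleq\min(1,K(1-t)/\eta)$ with $0<\eta<1$. Since $y(0)=0$ and $\zeta(1)=0$, integration by parts and step 1 yield
$$
\iint\zeta G_0^2\le C\eta^{-1}\|q\|(\|G_0\|+\epsilon),\qquad
\iint(1-\zeta)G_0^2\le C\eta(\|G_0\|+\epsilon)^2.
$$
A small fixed $\eta$ gives $\|G_0\|\le C\Xi$.

**3) Regularity of the solution.** Let $G\triangleq(K-\mathcal L'^*)^{-1}F$ at each time. By (P2) and duality, the operator $(K-\mathcal L'^*)^{-1}(K-\Delta)$ is bounded on $L^2(\mathbb R^n)$. Taking difference quotients in $(K-\mathcal L'^*)G=(K-\Delta)G_0$ shows that
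$$
\|G\|\le C\Xi,\qquad \|G\|_{H^1}\le CK\Xi,\qquad \sup_t\|G(t)\|^2\le CK\Xi^2.
$$

The function $w\triangleq q-G$ satisfies $\|w\|\le C\Xi$ and
$$
\partial_tw-\mathcal L'^*w=KG-\partial_tG,\qquad w(0)=-G(0).
$$
Testing with $w$ gives $\sup_t\|w(t)\|^2+\|\nabla w\|^2\le CK\Xi^2$. Testing with $\min(1,Kt)\,\partial_tw$ then gives $\int_0^1\min(1,Kt)\|\partial_tw(t)\|^2dt\le CK^2\Xi^2$. Therefore
$$
\sup_t\|q(t)\|^2\le CK\Xi^2,\qquad
\|\nabla q\|^2+\int_0^1\min(1,Kt)\|\partial_tq(t)\|^2dt\le CK^2\Xi^2.
$$

**4) A test function.** Take a new small $\eta$, assume $\tau K\le\eta$, and set $\widetilde q(t)\triangleq q(\max(t,\eta/K))$. By step 3,
$$
\|q-\widetilde q\|+\|q-\widetilde q\|_\nu\le C\sqrt\eta\,\Xi,\qquad
\|\widetilde q\|_{H^1}\le C\eta^{-1/2}K\Xi.
$$
Extend $\widetilde q$ in time and mollify it at scale $\eta/K$. The resulting function $\psi$ satisfies
$$
\|\psi-\widetilde q\|\le C\sqrt\eta\,\Xi,\qquad
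\|\psi\|_{H^1}\le C\eta^{-1/2}K\Xi,\qquad
\|\psi\|_K\le C_\eta\Xi.
$$
By (2.2), $\int\psi q\,d\nu=\|q\|^2+O(\sqrt\eta\,\Xi^2)$. Hence
$$
\|q\|^2\le C_\eta\,\Xi\,\|\mu_\theta-\mu_{\theta'}\|_K^*+C\sqrt\eta\,\Xi^2.
$$
Fixing $\eta$ small proves the proposition. ∎
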